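# Switching the Best Subset in Binary Simple Stochastic Games: The Worst-Case Growth Rate Is the Golden Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

A strategy improvement algorithm for a *simple stochastic game* (SSG) repeatedly switches some of the positions at which one player's choice is not locally optimal. Consider stopping SSGs of outdegree two in which this player has $n$ positions. Tripathi, Valkanova, and Kumar proved that $O(2^n/n)$ iterations suffice if all switchable positions are switched (the Hoffman-Karp algorithm), and that $O(2^{0.78n})$ suffice with high probability if a random subset is switched. We determine what is gained by switching the *best* subset, the one that yields the greatest value vector. With $\varphi=(1+\sqrt5)/2$, this rule needs at most $2\varphi^n$ iterations, and it needs at least $\varphi^n/n^{28}$ on some games of exponential size. For every $1<\gamma<\varphi$, it needs $\gamma^n$ iterations on some games with only $O(n)$ positions in total. We prove the same lower bounds for the Hoffman-Karp algorithm. Together with a known bound for the randomized rule, our games show that the best subset can be exponentially slower than a random one.

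*Keywords:* algorithms, lower bounds, stochastic games, strategy improvement algorithms, unique sink orientations

## 1. Introduction

Simple stochastic games, a restriction of Shapley's stochastic games [Sha53], were brought into complexity theory by Condon [Con92]. Two players, MAX and MIN, move a token on a directed graph in which every non-sink vertex has two outgoing edges and belongs to MAX, to MIN, or to chance. When the token reaches a sink, MIN pays MAX the amount written there. Deciding whether the value of the game exceeds $1/2$ is a problem in NP $\cap$ coNP. Ludwig [Lud95] solved it in randomized subexponential time, and a quasipolynomial algorithm for turn-based stochastic mean-payoff games has recently been announced [Ope26].

The classical method for these games is *strategy improvement*. It maintains a strategy of MAX, finds the positions at which the unused edge looks better, and switches a subset of them. Let $n$ be the number of MAX-positions. Extending work of Mansour and Singh [MS99], Tripathi, Valkanova, and Kumar [TVK11] analyzed two choices of the subset. The Hoffman-Karp algorithm [HK66] takes the whole set and stops within $O(2^n/n)$ iterations. Its randomized variant takes a uniformly random subset and, with high probability, stops within $O(2^{0.78n})$ iterations.

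The second analysis rests on one property of a random subset: on average, at least half of the strategies that could have been chosen are no better than the chosen one, so they never appear later [TVK11, Lemma 3.16]. This suggests choosing the subset that rules out *all* of the alternatives. Such a subset always exists, and we call the resulting method the *best-subset algorithm*. Up to the treatment of ties, it is the rule that Schewe [Sch08] showed how to implement efficiently for parity and mean-payoff games. For SSGs we regard it as an idealized rule and count only its iterations.

Luttenberger [Lut08] proved an upper bound of $O(1.724^n)$ for this rule on binary parity games. Friedmann [Fri11] proved exponential lower bounds for it and for the rule that switches everything, and Fearnley [Fea10] carried the latter over to Markov decision processes. Constructions of this kind spend several vertices on each bit of a binary counter, so the base of the exponential is small. For example, the recent construction of Zhong and Ye [ZY26] uses $16d+1$ binary states to force $\Omega(2^d)$ iterations of the rule that switches everything.

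Larger bases were known for the Hoffman-Karp rule in abstract models. Schurr and Szabó [SS05] obtained $\Omega(2^{n/2})$ on acyclic unique sink orientations. Gerencsér et al. [GHDJ14] obtained $\Omega(1.4269^n)$ for a further relaxation, the order-regular matrices. They also refuted the exact form of a conjecture of Hansen and Zwick, according to which that relaxation follows the Fibonacci numbers.

This paper settles the growth rate of the best-subset algorithm. Let $\varphi=(1+\sqrt5)/2\approx 2^{0.694}$. We show that the algorithm makes at most $2\varphi^n$ iterations on every stopping SSG (Theorem 3.3). We construct stopping SSGs of exponential size on which it makes $\varphi^n/n^{28}$ iterations. For every $1<\gamma<\varphi$, we also construct stopping SSGs with $O(n)$ positions and $O(n\log n)$-bit numbers on which it makes $\gamma^n$ iterations. The same construction gives the same lower bounds for the Hoffman-Karp algorithm (Theorem 3.11). These results have three consequences.

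- The exponent $0.78$ cannot be lowered below $\log_2\varphi$ by any argument that applies to all rules with the halving property above.
- The bound $O(2^n/n)$ cannot be replaced by $\gamma^n$ times a polynomial in the size of the game, for any $\gamma<\varphi$. Our games thus exceed even the abstract lower bounds cited above. We do not determine the growth rate of the Hoffman-Karp algorithm between $\varphi$ and $2$.
- Hansen, Paterson, and Zwick [HPZ14] bounded the randomized rule by about $(3/2)^n$ when there are no ties. Hence always switching the best subset can be exponentially slower than switching a random one (Corollary 3.12).

## 2. Preliminaries

We use the model of [TVK11], and write $[k]$ for $\{1,\dots,k\}$.

**Definition 2.1 (simple stochastic games).** *A SSG is a directed multigraph whose vertices are* MAX-*positions,* MIN-*positions,* AVE-*positions, and sinks. Every position has two outgoing edges, and sinks have none. The edges leaving an* AVE-*position carry rational probabilities with sum one. Every sink carries a rational payoff in $[0,1]$. A* strategy *of a player selects an outgoing edge at each position of that player. The game is* stopping *if, for all strategies and all starting positions, the token reaches a sink with probability one.*

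All games below are stopping. We label the edges leaving each MAX-position by $0$ and $1$, so a MAX-strategy is a map $\sigma:V_{\rm MAX}\to\{0,1\}$. For $S\subseteq V_{\rm MAX}$, the strategy $\mathrm{switch}(\sigma,S)$ differs from $\sigma$ exactly on $S$.

**Definition 2.2 (value vectors and switchable positions).** *The* value vector *$v_\sigma$ gives the expected payoff from each vertex when* MAX *plays $\sigma$ and* MIN *plays a best response. We write $u\preceq v$ if $u\le v$ in every component, and $u\prec v$ if also $u\ne v$. A* MAX-*position is* switchable *at $\sigma$ if its unused edge leads to a strictly greater value of $v_\sigma$ than its used edge. It is* tied *if the two values are equal. The set of switchable positions is $S_\sigma$.*

Lemma 2.3 allows us to verify a value vector by checking local equations.

**Lemma 2.3 ([Con92]; see [TVK11, Lemmas 2.14 and 2.16]).** *Let $v$ be a real function on the vertices of a stopping SSG. Suppose that $v$ equals the payoff at each sink, the value of the successor chosen by $\sigma$ at each* MAX-*position, the minimum over the successors at each* MIN-*position, and the weighted average over the successors at each* AVE-*position. Then $v=v_\sigma$.*

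Lemma 2.4 is all that our upper bound needs to know about games.

**Lemma 2.4 ([TVK11, Lemmas 3.5 and 3.7]).** *Let $\sigma,\sigma'$ be* MAX-*strategies in a stopping SSG.*

1. *If $\sigma'=\mathrm{switch}(\sigma,S)$ with $\emptyset\ne S\subseteq S_\sigma$, then $v_\sigma\prec v_{\sigma'}$.*
2. *If $\sigma'$ agrees with $\sigma$ on $S_\sigma$, then $v_{\sigma'}\preceq v_\sigma$.*

### 2.1. Games from Circuits

It is convenient to describe our games as circuits with feedback.

**Definition 2.5 (leaky circuits).** *A* circuit *is a finite set of real variables, called* gates*, each of one of the following types.*

- *A* choice gate *$x$ has two inputs $f^0,f^1$. Under a strategy $\sigma$, its equation is $x=f^{\sigma(x)}$.*
- *A* minimum gate *equals the minimum of a nonempty list of inputs.*
- *An* affine gate *equals $\sum_g p_g\,g+r$, where $g$ ranges over its inputs and the numbers $p_g>0$ and $r$ are rational. Either $\sum_g p_g=1$ and $r=0$, or $\sum_g p_g<1$. In the second case the gate is* leaky.

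*The circuit is* leaky *if every directed cycle contains a leaky gate. Its* size *is the number of gates plus the number of wires.*

**Lemma 2.6.** *A leaky circuit of size $s$ can be turned into a stopping SSG with $O(s)$ vertices whose* MAX-*positions are the choice gates. Given any solution of the circuit equations under $\sigma$, a choice gate $x$ is switchable at $\sigma$ exactly if $f^{1-\sigma(x)}>x$, and it is tied exactly if $f^{1-\sigma(x)}=x$.*

**Proof.** Let $B$ be the least positive integer with $B\ge |r|/(1-\sum_g p_g)$ for all leaky gates. An affine gate becomes a random move that goes to input $g$ with probability $p_g$. If the gate is leaky, the remaining probability goes to a new sink with payoff
$$\frac12+\frac{r}{2B(1-\sum_g p_g)}\in[0,1].$$
Minimum gates become moves of MIN. All these moves are implemented by binary trees of positions, using parallel edges when there is only one option.

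Following inputs from any gate eventually leads to a leaky gate, so the game is stopping. The increasing map $w\mapsto\frac12+\frac{w}{2B}$ sends a solution of the circuit equations to values that extend over the trees to a solution of the equations in Lemma 2.3. □ (Lemma 2.6)

Table 1 lists the main notation.

| Notation | Meaning |
|---|---|
| $n$ | the number of MAX-positions |
| $v_\sigma$, $S_\sigma$ | the value vector and the switchable positions of $\sigma$ |
| $Q_\sigma$ | the set $\{\mathrm{switch}(\sigma,S)\mid S\subseteq S_\sigma\}$ |
| $W_0,\dots,W_{N-1}$ | a ladder of subsets of $[k]$ (Section 3.2) |
| $\overline W_b$ | $W_b\cup W_{b+1}\cup W_{b+2}\cup W_{b+3}$ |
| $Y(t)$ | the state at time $t$ of a counter with $J$ registers (Section 3.3) |
| $\rho_j(y)$ | the rank of the reading $y$ in register $j$ |
| $U_t$ | the set of MAX-positions active at time $t$ |

*Table 1: Notation.*

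## 3. Results

Call $\sigma'\in Q_\sigma$ a *best member* of $Q_\sigma$ if $v_{\sigma''}\preceq v_{\sigma'}$ for all $\sigma''\in Q_\sigma$. Lemma 3.1 shows that one always exists, so the following algorithm is well defined.

```
Input : A stopping SSG and a MAX-strategy σ
Output: An optimal MAX-strategy

begin
    while S_σ ≠ ∅ do
        σ ← a best member of Q_σ
    end
    Output σ
end
```
*Algorithm 1: The Best-Subset Algorithm*

The Hoffman-Karp algorithm moves instead to $\mathrm{switch}(\sigma,S_\sigma)$. Its randomized variant moves to a uniformly random member of $Q_\sigma$.

Section 3.1 proves the upper bound. The lower bound takes three steps. Section 3.2 builds, from placements of dominoes, a sequence of almost $\varphi^k$ subsets of $[k]$ in which no set is covered by four consecutive later sets. Section 3.3 combines $J$ copies of this sequence into a counter. Section 3.4 realizes the counter by a game whose number of positions is linear in $J$. Section 3.5 then derives the bounds.

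### 3.1. An Upper Bound for the Best-Subset Algorithm

Lemma 3.1 says that a best member is recognized by its switchable positions.

**Lemma 3.1.** *The set $Q_\sigma$ has a best member. A strategy $\sigma'\in Q_\sigma$ is a best member if and only if $S_{\sigma'}\cap S_\sigma=\emptyset$. If a best member has no tied position, then it is the only one.*

**Proof.** If $i\in S_{\sigma'}\cap S_\sigma$, then $\mathrm{switch}(\sigma',\{i\})$ lies in $Q_\sigma$ and is strictly better than $\sigma'$ by Lemma 2.4(1). If $S_{\sigma'}\cap S_\sigma=\emptyset$, then all members of $Q_\sigma$ agree with $\sigma'$ on $S_{\sigma'}$, so $\sigma'$ is best by Lemma 2.4(2). In particular, a member with a maximal value vector is best. Two best members have the same value vector, so every position at which they differ is tied. □ (Lemma 3.1)

For the rest of Section 3.1, let $\sigma_0,\dots,\sigma_T$ be a complete run of Algorithm 1, and put $S_t=S_{\sigma_t}$. Thus $S_T=\emptyset$, and $S_{t-1}\cap S_t=\emptyset$ for $1\le t\le T$.

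**Lemma 3.2.** *If $t+2\le u\le T$, then there is an $i\in S_t\setminus S_{u-1}$ with $\sigma_t(i)\ne\sigma_u(i)$.*

**Proof.** Suppose not. Let $\sigma'$ agree with $\sigma_t$ on $S_{u-1}$ and with $\sigma_u$ elsewhere. Since $\sigma_u$ and $\sigma_{u-1}$ agree outside $S_{u-1}$, we have $\sigma'\in Q_{\sigma_{u-1}}$. By assumption, $\sigma'$ agrees with $\sigma_t$ on $S_t$. Lemma 2.4 gives $v_{\sigma_{u-1}}\preceq v_{\sigma'}\preceq v_{\sigma_t}$. This is impossible, because the value vectors increase strictly and $t<u-1$. □ (Lemma 3.2)

We now assign an event to each iteration so that the events are almost disjoint. This is the method used for set-pair inequalities of Bollobás type (see [Tuz87]).

**Theorem 3.3.** *On a stopping SSG with $n$* MAX-*positions, the best-subset algorithm makes at most $2\varphi^n$ iterations.*

**Proof.** Assume $T\ge1$. Choose $\omega\in\{0,1,*\}^{V_{\rm MAX}}$ with independent components, each equal to $0$ with probability $\varphi^{-2}$, to $1$ with probability $\varphi^{-2}$, and to $*$ otherwise. For $1\le t\le T$, let $E_t$ be the event that
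$$\omega(i)=1-\sigma_t(i)\ \text{ for all } i\in S_t,\qquad\text{and}\qquad \omega(i)\ne\sigma_t(i)\ \text{ for all } i\notin S_{t-1}.$$
Since $S_t\cap S_{t-1}=\emptyset$ and $1-\varphi^{-2}=\varphi^{-1}$,
$$\Pr[E_t]=\varphi^{-2|S_t|}\,\varphi^{-(n-|S_t|-|S_{t-1}|)}=\varphi^{-n+|S_{t-1}|-|S_t|}.$$

Let $u\ge t+2$, and take $i$ from Lemma 3.2. Then $E_t$ requires $\omega(i)=\sigma_u(i)$, and $E_u$ forbids it. Hence every $\omega$ lies in at most two of the events. By the inequality of arithmetic and geometric means,
$$2\ \ge\ \sum_{t=1}^T\Pr[E_t]\ \ge\ T\,\varphi^{-n+(|S_0|-|S_T|)/T}\ \ge\ T\varphi^{-n}.$$
□ (Theorem 3.3)

### 3.2. Existence of Long Ladders

**Definition 3.4 (ladders).** *Let $W_0,\dots,W_{N-1}\subseteq[k]$. Put $W_a=\emptyset$ for $a\ge N$, and $\overline W_b=W_b\cup W_{b+1}\cup W_{b+2}\cup W_{b+3}$. The sequence is a* ladder *if*

- (L1) *$W_a\cap W_{a+1}=W_a\cap W_{a+3}=\emptyset$ for all $a\ge0$, and*
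- (L2) *$W_a\not\subseteq\overline W_b$ whenever $0\le a<N$ and $a<b$.*

By (L2), the sets of a ladder are nonempty and distinct, so $N\le2^k$. Lemma 3.5 is where the golden ratio enters the lower bound.

**Lemma 3.5.** *For all sufficiently large $k$, there is a ladder of subsets of $[k]$ whose length $N$ is a multiple of $6$ and satisfies $N\ge6\varphi^k/k^{28}$.*

**Proof.** Put $q=\lceil5\log_2k\rceil$ and $\ell=k-8q$. Split $[k]$ into the *cells* $1,\dots,\ell$ and four *blocks* $B_0,\dots,B_3$ of size $2q$.

A *placement* is a set $D\subseteq[\ell-1]$ without two consecutive elements. We view $d\in D$ as a domino covering the cells $d$ and $d+1$. Thus $D$ is the set of left cells and $D+1$ is the set of right cells of a family of disjoint dominoes. The number $F$ of placements is a Fibonacci number, and $F\ge\varphi^{\ell-1}$.

List the placements as $D_0,\dots,D_{F-1}$ so that consecutive ones differ by adding or removing one domino. This is the well-known Gray code for Fibonacci strings (see [Kla13]). To obtain it, start from $\Gamma_0=(\emptyset)$ and $\Gamma_1=(\emptyset,\{1\})$. Let $\Gamma_m$ be the reversal of $\Gamma_{m-1}$, followed by the reversal of $\Gamma_{m-2}$ with $m$ added to every set. The two parts join correctly because $\Gamma_{m-1}$ begins with the set that ends $\Gamma_{m-2}$. The required list is $\Gamma_{\ell-1}$.

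Put $D_{-1}=D_F=\emptyset$. The *key* of an index $0\le s<F$ is
$$\Big(|D_s|,\ \sum_{d\in D_s}d,\ D_{s-1}\setminus D_s,\ D_{s+1}\setminus D_s\Big).$$
There are at most $k\cdot k^2\cdot k\cdot k\le2^q\le\binom{2q}{q}$ keys. In each block $B_r$, encode the keys by distinct $q$-element subsets, and let $K_r(s)\subseteq B_r$ encode the key of $s$. Define
$$W_{4s+r}=\big(D_s+(r\bmod2)\big)\cup K_r(s)\qquad(0\le s<F,\ 0\le r\le3).$$

To prove (L1), take two indices that differ by $1$ or $3$. Their sets use different blocks. Their placements are equal or consecutive, so one contains the other. One set uses only left cells of the larger placement, and the other uses only right cells. Hence the sets are disjoint.

To prove (L2), suppose $W_a\subseteq\overline W_b$, where $a=4s+r<b$. Exactly one of $b,\dots,b+3$ has the form $4s'+r$, and $s'>s$. Only that index can contribute elements of $B_r$ to $\overline W_b$. Therefore $s'<F$, and $s$ and $s'$ have the same key.

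Every cell in $\overline W_b$ is covered by a domino of $D_{s'-1}$, $D_{s'}$, or $D_{s'+1}$. A domino in $D_{s'\pm1}\setminus D_{s'}=D_{s\pm1}\setminus D_s$ can be added to $D_s$, so it meets no domino of $D_s$. It follows that, for each $d\in D_s$, the cell $d+(r\bmod 2)$ is covered by a domino $\pi(d)\in D_{s'}$.

No two of these cells are adjacent, so $\pi$ is injective. Since $|D_s|=|D_{s'}|$, it is bijective. If $r$ is even, then $\pi(d)\le d$ for all $d$. If $r$ is odd, then $\pi(d)\ge d$ for all $d$. The two placements have equal sums, so $\pi$ is the identity. Thus $D_s=D_{s'}$, a contradiction.

Finally, $40\log_2\varphi<27.8$, so $4F\ge4\varphi^{k-9}/k^{27.8}$. Deleting at most five sets from the end preserves (L1) and (L2) and gives the required length for large $k$. □ (Lemma 3.5)

### 3.3. A Counter Made of Ladders

Fix a ladder whose length $N$ is a positive multiple of $6$, and an integer $J\ge1$. The counter has *registers* $1,\dots,J$. Each shows a *reading* in $\{\bot,0,\dots,N-1\}$, where $\bot$ means blank. We put $W_\bot=\emptyset$.

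A register that is not blank never stands still. While it waits for the later registers to finish, it alternates between two consecutive readings.

**Definition 3.6 (the counter).** *A reading $y\neq\bot$ of register $j$ is* waiting *if $j<J$ and $y\equiv2$ or $3\pmod6$. The* rank *of a reading is*
$$\rho_j(y)=\begin{cases}-1&\text{if }y=\bot,\\ y-1&\text{if }j<J\text{ and }y\equiv3\pmod 6,\\ y&\text{otherwise.}\end{cases}$$
*Lists $\Sigma_j$ of vectors $(Y_j,\dots,Y_J)$ are defined as follows. The list $\Sigma_J$ is $(0),(1),\dots,(N-1)$. For $j<J$, the list $\Sigma_j$ consists of the following vectors, for $m=0,\dots,N/6-1$ in turn:*

1. *$(6m,\bot,\dots,\bot)$ and $(6m+1,\bot,\dots,\bot)$;*
2. *all vectors of $\Sigma_{j+1}$ in order, prefixed alternately by $6m+2$ and $6m+3$, starting with $6m+2$;*
3. *$(6m+4,\bot,\dots,\bot)$ and $(6m+5,\bot,\dots,\bot)$.*

*The vectors $Y(0),\dots,Y(T-1)$ of $\Sigma_1$ are the* states*. The* context *of register $j$ in a state $Y$ is $(Y_{j-1},Y_j,Y_{j+1})$, with entries outside $[J]$ omitted.*

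All these lists have even length, and $T\ge(N/6)^J$. Lemma 3.7 describes the states by conditions on adjacent registers.

**Lemma 3.7.** *A vector $Y$ is a state if and only if $Y_1\ne\bot$ and the following holds for all $j<J$: if $Y_j$ is waiting, then $Y_{j+1}$ is a number of the same parity as $Y_j$, and otherwise $Y_{j+1}=\bot$. Two distinct states have different ranks in some register.*

**Proof.** The first entries of the vectors of each list are alternately even and odd, starting with even. The first assertion follows by downward induction on $j$.

The rank of a reading tells whether it is waiting, and determines the reading if it is not. The last nonblank reading of a state is not waiting. Its parity is shared by all the waiting readings, and a waiting reading is determined by its rank and parity. □ (Lemma 3.7)

The MAX-positions of our game will be the pairs $(j,i)\in[J]\times[k]$. The pairs with first entry $j$ belong to register $j$. The set of positions *active* at time $t$ is
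$$U_t=\{(j,i)\mid i\in W_{Y_j(t)}\}\quad(0\le t<T),\qquad U_t=\emptyset\quad(t\ge T).$$

**Lemma 3.8.** *Let $0\le t<T$ and $j\in[J]$.*

1. *$U_t\cap U_{t+1}=U_t\cap U_{t+3}=\emptyset$.*
2. *The parts of $U_t,U_{t+1},U_{t+2}$ in register $j$ are determined by the context of $j$ in $Y(t)$.*
3. *If $Y_j(t)\ne\bot$ has rank $\rho$, then these parts lie in $\{j\}\times\overline W_\rho$.*

**Proof.** Regard all registers as blank from time $T$ on. Register $j$ is nonblank exactly during the copies of $\Sigma_j$, and consecutive copies are separated by at least four times. Within a copy, its reading changes by $\pm1$ at each step. So if it is nonblank at two times at distance $1$ or $3$, the two readings differ by $1$ or $3$. Part (1) follows from (L1).

For (2) and (3), we list the two readings that follow $y=Y_j(t)$.

- If $y=\bot$, they are $(0,1)$ when $Y_{j-1}(t)\equiv1\pmod 6$, they are $(\bot,0)$ when $Y_{j-1}(t)\equiv0\pmod 6$, and they are $(\bot,\bot)$ otherwise.
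- If $y$ is a number that is not waiting, they are $(y+1,y+2)$, with numbers above $N-1$ replaced by $\bot$.
- If $y=6m+2$ is waiting, they are $(6m+3,6m+4)$ when $Y_{j+1}(t)=N-2$, and $(6m+3,6m+2)$ otherwise.
- If $y=6m+3$ is waiting, they are $(6m+4,6m+5)$ when $Y_{j+1}(t)=N-1$, and $(6m+2,6m+3)$ otherwise.

These readings depend only on the context. In the last three cases, they and $y$ lie in $\{\bot,\rho,\dots,\rho+3\}$. □ (Lemma 3.8)

### 3.4. A Game That Realizes the Counter

We shall prescribe a strategy and a set of switchable positions for every time. Definition 3.9 leaves enough freedom to cover both algorithms.

**Definition 3.9 (admissible prescriptions).** *Sets $Z_t,S_t\subseteq[J]\times[k]$, for $0\le t<T$, are* admissible *if*

- (A1) *the parts of $Z_t$ and $S_t$ in each register $j$ are determined by the context of $j$ in $Y(t)$, and*
- (A2) *$U_t\subseteq Z_t\cap S_t$ and $Z_t\cup S_t\subseteq U_t\cup U_{t+1}\cup U_{t+2}$.*

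*We write $\sigma_t$ for the strategy that is $0$ on $Z_t$ and $1$ elsewhere.*

**Lemma 3.10.** *For all admissible sets $Z_t,S_t$, there is a stopping SSG with* MAX-*positions $[J]\times[k]$ such that, for every $0\le t<T$, we have $S_{\sigma_t}=S_t$ and no position is tied at $\sigma_t$. The game has $O(kJN^3)$ vertices. Its probabilities and payoffs have $O(J(N^2\log k+\log J))$ bits.*

Here is the idea. For each reading $y$, MIN has a move that sends the token to a random position of $W_y$, except for a small probability of leaving the register. If MAX plays $0$ throughout $W_y$, then MIN can keep the token there for a long time, and the value of the register is set by the exit. By (L2), every reading of higher rank spoils this trap. Using a cycle controlled by MIN to conceal a large gain is an idea from Friedmann's constructions [Fri11]. The exits lead to gates built from tangents to a parabola. These penalize MIN for using a move that belongs to a wrong context.

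**Proof.** *Parameters.* Put
$$\varepsilon=\frac1{8k},\qquad\lambda=\varepsilon^{2N+2},\qquad\mu=\frac{\lambda^{2N}}{24J},\qquad\eta=\mu^{J+1},\qquad\delta=\frac{\eta^2\lambda}{2}.$$
For a reading $y$ of register $j$ with rank $\rho$, define
$$c_{j,y}=1-\lambda^{\rho+1},\qquad
\theta_{j,y}=\begin{cases}1&\text{if }y=\bot,\\[2pt] \dfrac{\eta\,\varepsilon^{2N+1}}{\mu^j\lambda^{\rho+1}}&\text{otherwise,}\end{cases}$$
and, for $i\in[k]$,
$$h_{j,y}(i)=\begin{cases}0&\text{if }y=\bot\text{ or }i\in W_y,\\ \eta\varepsilon^{2\rho+1}&\text{if }y\ne\bot\text{ and }i\in\overline W_\rho\setminus W_y,\\ \eta\varepsilon^{2\rho}&\text{if }y\ne\bot\text{ and }i\notin\overline W_\rho.\end{cases}$$
We have $0\le c_{j,y}<1$ and $0\le h_{j,y}\le\eta$. For $y\ne\bot$, we have $\eta\lambda\le\theta_{j,y}\le\mu/\lambda^N\le1/2$.

Below, a context of register $j$ means one that occurs in some state. Let $\chi$ be such a context, occurring at time $t$. For $i\in[k]$ and $a\in\{0,1\}$, put
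$$\mathrm{sg}_{j,\chi}(i,a)=\begin{cases}0&\text{if }a=\sigma_t(j,i),\\ +1&\text{if }a\ne\sigma_t(j,i)\text{ and }(j,i)\in S_t,\\ -1&\text{otherwise.}\end{cases}$$
By (A1), this does not depend on the choice of $t$.

*The circuit.* There is a choice gate $x_{j,i}$ with inputs $f^0_{j,i},f^1_{j,i}$ for each pair $(j,i)$. The other gates are given by (1)–(6). In (1), $y$ is any reading. In (4) and (6), $y$ is the reading of register $j$ in the context $\chi$.

$$e_{j,y}=\tfrac12\Big((1-c_{j,y})\,o_j+c_{j,y}\,z+\tfrac12\mu^jc_{j,y}^2\Big),\tag{1}$$

$$g_{j,\chi}=\min\Big\{\frac1J\sum_{l=1}^Je_{l,Y_l}\ \Big|\ Y\text{ is a state in which $j$ has context }\chi\Big\},\tag{2}$$

$$z=\tfrac12\min_\chi g_{1,\chi},\tag{3}$$

$$L_{j,\chi}=\frac{1-\theta_{j,y}}{|W_y|}\sum_{i'\in W_y}x_{j,i'}+\theta_{j,y}\Big(\tfrac12g_{j,\chi}+\mu^jc_{j,y}\Big),\tag{4}$$

$$o_j=\min_\chi L_{j,\chi},\tag{5}$$

$$f^a_{j,i}=\min_{\chi:\ a=0\text{ or }i\notin W_y}\Big(L_{j,\chi}+h_{j,y}(i)+\delta\,\mathrm{sg}_{j,\chi}(i,a)\Big).\tag{6}$$

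The first summand of (4) is absent when $y=\bot$. The minimum in (6) has at least one term, because $W_0\cap W_1=\emptyset$. Each term of (6) is an affine gate of its own, obtained by changing the constant in (4). These gates and the gates (1), (3), and (4) are leaky.

The minimum in (2) may have exponentially many terms, but it has a small acyclic circuit. By Lemma 3.7, the states are exactly the paths through a graph with $J$ layers of at most $N+1$ nodes each. Let $\alpha_{l,y}$ be the least average of the gates $e$ along a path from layer $1$ to node $y$ of layer $l$. Then $\alpha_{1,y}=e_{1,y}$ and
$$\alpha_{l,y}=\tfrac1l\,e_{l,y}+\tfrac{l-1}{l}\min_{y^-}\alpha_{l-1,y^-},$$
where $y^-$ ranges over the predecessors of $y$. Define $\beta_{l,y}$ in the same way for paths from node $y$ of layer $l$ to layer $J$. For $\chi=(y^-,y,y^+)$,
$$g_{j,\chi}=\tfrac{j-1}{J}\,\alpha_{j-1,y^-}+\tfrac1J\,e_{j,y}+\tfrac{J-j}{J}\,\beta_{j+1,y^+},$$
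with terms of weight zero omitted.

Each register has $O(N^3)$ contexts, and the average over $W_y$ in (4) is computed once for each $j$ and $y$. So the circuit has size $O(kJN^3)$. Deleting the leaky gates leaves no cycle. Lemma 2.6 therefore gives a stopping SSG with the stated number of vertices. The bit lengths follow from the definitions of the parameters.

*A solution under $\sigma_t$.* Fix $t$, and write $c'_l=c_{l,Y_l(t)}$. Assign
$$z=\frac1{3J}\sum_{l=1}^J\mu^l\Big(c'_l-\tfrac12(c'_l)^2\Big),\qquad o_j=z+\mu^jc'_j,\qquad x_{j,i}=o_j+h_{j,Y_j(t)}(i).\tag{7}$$
Evaluate all other gates from their equations. We must check (3) and (5), and show that each difference $f^a_{j,i}-x_{j,i}$ has the prescribed sign.

Substituting (7) in (1) gives
$$e_{l,y}=\tfrac12\Big(z+\mu^l\big(c'_l-\tfrac12(c'_l)^2\big)+\tfrac12\mu^l(c_{l,y}-c'_l)^2\Big).$$
Hence, for every state $Y$,
$$\frac1J\sum_le_{l,Y_l}=2z+2d(Y),\qquad\text{where}\quad d(Y)=\frac1{8J}\sum_l\mu^l(c_{l,Y_l}-c'_l)^2.$$
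Since $d\ge0$ and $d(Y(t))=0$, equation (3) holds. Readings of different ranks have values of $c$ at distance at least $\lambda^{N-1}-\lambda^N\ge\lambda^N$. Therefore
$$d(Y)\ \ge\ \frac{\mu^l\lambda^{2N}}{8J}=3\mu^{l+1}\quad\text{if $Y$ and $Y(t)$ have different ranks in register } l.\tag{8}$$

Now fix a register $j$ and one of its contexts $\chi$, with reading $y$ and rank $\rho$. Write $c,\theta,h$ for $c_{j,y},\theta_{j,y},h_{j,y}$. Let $\chi',y',\rho',c',h'$ be the corresponding objects for the context of $j$ in $Y(t)$. Let $s$ be the minimum of $d(Y)$ over the states in which $j$ has context $\chi$, so that $\frac12g_{j,\chi}=z+s$. Let $H$ be the average of $h'$ over $W_y$, with $H=0$ if $y=\bot$. By (4) and (7),
$$A:=L_{j,\chi}-o_j=(1-\theta)H+\theta\big(s+\mu^j(c-c')\big).\tag{9}$$
The term of $\chi$ in (6) equals
$$x_{j,i}+A+h(i)-h'(i)+\delta\,\mathrm{sg}_{j,\chi}(i,a).\tag{10}$$
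If $\chi=\chi'$, then $H=s=0$, so $A=0$. Claim 1 treats the other contexts. Call $i$ *exceptional* for $\chi$ if $y'\ne\bot$ and $i\in W_y\setminus\overline W_{\rho'}$.

**Claim 1.** *If $\chi\ne\chi'$, then $A\ge0$, and $A+h(i)-h'(i)\ge2\delta$ for every $i$ that is not exceptional.*

**Proof of Claim 1.** Every state with context $\chi$ differs from $Y(t)$, so $s\ge3\eta$ by Lemma 3.7 and (8). Note also that the claim holds whenever $A\ge2\eta$, because $h\ge 0$, $h'\le\eta$, and $\eta\ge2\delta$.

**Case 1: $y=\bot$.** Here $A=s-\mu^jc'$. If $y'=\bot$, then $A=s\ge3\eta$. Otherwise, register $j-1$ is waiting in $Y(t)$, but in no state with context $\chi$. Then (8) gives $s\ge3\mu^j$, so $A\ge2\mu^j\ge2\eta$.

**Case 2: $y\ne\bot$ and $\rho'<\rho$.** Here $c-c'\ge\lambda^\rho-\lambda^{\rho+1}$. By (9),
$$A\ \ge\ \theta\mu^j(\lambda^\rho-\lambda^{\rho+1})=\eta\varepsilon^{2N+1}(\lambda^{-1}-1)=\eta(\varepsilon^{-1}-\varepsilon^{2N+1})\ \ge\ 2\eta.$$

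**Case 3: $y\ne\bot$ and $\rho'=\rho$.** Here $c=c'$, so $A\ge0$. If $y=y'$, then $H=0$ and $h=h'$. Otherwise $\{y,y'\}=\{\rho,\rho+1\}$, and (L1) gives $W_y\subseteq\overline W_\rho\setminus W_{y'}$. Then $H=\eta\varepsilon^{2\rho+1}$, the function $h'$ is at most $H$ on $\overline W_\rho$, and $h'=h$ outside $\overline W_\rho$. In both situations $h'(i)-h(i)\le H$ for all $i$. Hence
$$A+h(i)-h'(i)\ \ge\ A-H=\theta(s-H)\ \ge\ \eta\lambda\cdot2\eta\ \ge\ 2\delta.$$

**Case 4: $y\ne\bot$ and $\rho'>\rho$.** Either $y=\rho$, or $y=\rho+1$ is not the rank of any reading of register $j$. So $y<\rho'$, and by (L2) some element of $W_y$ lies outside $\overline W_{\rho'}$. Put $b=\eta\varepsilon^{2\rho'}\ge\eta\varepsilon^{2N}$. Then $H\ge b/k=8\varepsilon b$. Moreover,
$$\theta\mu^j(c'-c)\le\theta\mu^j\lambda^{\rho+1}=\eta\varepsilon^{2N+1}\le\varepsilon b.$$
Since $\theta\le1/2$, equation (9) gives $A\ge3\varepsilon b$.

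Suppose $i$ is not exceptional. If $i\notin W_y$, then $h(i)\ge\eta\varepsilon^{2\rho+1}\ge b\ge h'(i)$. Otherwise $i\in\overline W_{\rho'}$, and $h'(i)\le\varepsilon b$. In both situations
$$A+h(i)-h'(i)\ \ge\ 2\varepsilon b\ \ge\ 2\eta\lambda\ \ge\ 2\delta.$$
□ (Claim 1)

We have $A=0$ for $\chi'$ and $A\ge0$ for every other context, so (5) holds. By (10), the term of $\chi'$ in (6), when present, equals $x_{j,i}+\delta\,\mathrm{sg}_{j,\chi'}(i,a)$. By Claim 1, the term of any other context is at least $x_{j,i}+\delta$, unless $i$ is exceptional for that context.

First let $a=1$. Contexts for which $i$ is exceptional are omitted from (6). If $i\notin W_{y'}$, the term of $\chi'$ is present and attains the minimum. If $i\in W_{y'}$, then $f^1_{j,i}\ge x_{j,i}+\delta$. In that case $(j,i)\in U_t$, so $\mathrm{sg}_{j,\chi'}(i,1)=+1$ by (A2).

Next let $a=0$. The term of $\chi'$ is present. If $y'=\bot$ or $i\in\overline W_{\rho'}$, then $i$ is exceptional for no context, and this term attains the minimum. Otherwise $(j,i)\notin Z_t\cup S_t$, by (A2) and Lemma 3.8(3). Then $\mathrm{sg}_{j,\chi'}(i,0)=-1$, and $f^0_{j,i}\le x_{j,i}-\delta$.

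In every case, $f^a_{j,i}-x_{j,i}$ has the sign $\mathrm{sg}_{j,\chi'}(i,a)$. For $a=\sigma_t(j,i)$, this is the equation of the choice gate, so we have a solution of the circuit under $\sigma_t$. For the other value of $a$, it shows by Lemma 2.6 that $(j,i)$ is not tied, and that it is switchable exactly if it lies in $S_t$. □ (Lemma 3.10)

### 3.5. Lower Bounds for the Two Algorithms

It remains to choose a prescription for each algorithm. All games in Theorem 3.11 satisfy $n=|V_{\rm MAX}|\le|V_{\rm MIN}|$. So $n$ is also the parameter $\min\{|V_{\rm MAX}|,|V_{\rm MIN}|\}$ used in [TVK11].

**Theorem 3.11.** *Let $\mathcal A$ be the best-subset algorithm or the Hoffman-Karp algorithm, and fix $1<\gamma<\varphi$. For each of the following statements and all sufficiently large $n$, there are a stopping SSG with $n$* MAX-*positions and an initial strategy for which the statement holds.*

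1. *The game has size $2^{O(n)}$, and $\mathcal A$ makes at least $\varphi^n/n^{28}$ iterations.*
2. *The game has size polynomial in $n$, counted in bits, and $\mathcal A$ makes at least $\varphi^{\,n-O(n\log\log n/\log n)}$ iterations.*
3. *The game has $O(n)$ vertices, its numbers have $O(n\log n)$ bits, and $\mathcal A$ makes at least $\gamma^n$ iterations. The implied constants depend on $\gamma$.*

**Proof.** Take the ladder of Lemma 3.5 and a counter with $J$ registers, so that
$$T\ge(\varphi^k/k^{28})^J.$$
We first show that each algorithm makes at least $T$ iterations on some game given by Lemma 3.10.

For the Hoffman-Karp algorithm, prescribe
$$Z_t=U_t,\qquad S_t=U_t\cup U_{t+1}.$$
These sets satisfy (A2), and they satisfy (A1) by Lemma 3.8(2). Since $U_t\cap U_{t+1}=\emptyset$, we have $\mathrm{switch}(\sigma_t,S_t)=\sigma_{t+1}$ for $t<T-1$.

For the best-subset algorithm, prescribe
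$$Z_t=U_t\cup U_{t+1},\qquad S_t=U_t\cup U_{t+2}.$$
These sets are admissible for the same reasons. Let $t<T-1$. The sets $Z_t$ and $Z_{t+1}$ differ only within $U_t\cup U_{t+2}$, so $\sigma_{t+1}\in Q_{\sigma_t}$. By Lemma 3.8(1),
$$S_t\cap S_{t+1}=(U_t\cup U_{t+2})\cap(U_{t+1}\cup U_{t+3})=\emptyset.$$
No position is tied at $\sigma_{t+1}$. By Lemma 3.1, $\sigma_{t+1}$ is the only best member of $Q_{\sigma_t}$.

In both games, the algorithm started at $\sigma_0$ visits $\sigma_0,\dots,\sigma_{T-1}$. Each of these strategies has a switchable position, because $S_t\supseteq U_t\ne\emptyset$. Hence there are at least $T$ iterations.

Given $n$ and $k$, take $J=\lfloor n/k\rfloor$. Add $n-kJ$ MAX-positions whose edges lead to sinks with payoffs $0$ and $1$, initially set to the better sink. If necessary, also add MIN-positions leading directly to sinks, so that there are at least $n$ MIN-positions. These additions do not affect the run. We then have
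$$T\ \ge\ \varphi^{\,n-k}\,k^{-28n/k}.\tag{11}$$

For statement 1, take $k=n$. Then $J=1$ and $T=N\ge\varphi^n/n^{28}$. The size bound follows from $N\le 2^n$.

For statement 2, take $k=\lceil\log_2n\rceil$. Then $N\le2n$, so the game has polynomial size, and (11) gives the bound.

For statement 3, take a constant $k$ so large that Lemma 3.5 applies and $\varphi\,k^{-28/k}>\gamma$. Then $N$ is a constant, and (11) exceeds $\gamma^n$ for large $n$. □ (Theorem 3.11)

Theorems 3.3 and 3.11 determine the worst case of the best-subset algorithm up to a factor polynomial in $n$.

Our last result compares this algorithm with the randomized variant of Hoffman-Karp. An orientation of the $n$-cube is an *acyclic unique sink orientation* if it has no directed cycle and every face has exactly one sink. The algorithm Random-Jump repeatedly moves to a uniformly random vertex of the face spanned by the outgoing edges of the current vertex. Hansen, Paterson, and Zwick [HPZ14] proved that it reaches the sink of every such orientation in at most $(3/2+o(1))^n$ expected steps.

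**Corollary 3.12.** *Fix $3/2<\gamma<\varphi$. For all sufficiently large $n$, there are a stopping SSG with $n$* MAX-*positions and $O(n)$ vertices, and an initial strategy, from which the best-subset algorithm makes at least $\gamma^n$ iterations, while the randomized variant of Hoffman-Karp makes at most $(3/2+o(1))^n$ iterations in expectation.*

**Proof.** Take the circuit behind Theorem 3.11(3), and add a constant $r_{j,i}$ to every term of $f^1_{j,i}$. For each strategy, the solution of the circuit depends continuously on the vector $r$, since it is a minimum of finitely many affine functions of $r$, one for each strategy of MIN. There are no ties at $\sigma_0,\dots,\sigma_{T-1}$, so these strategies keep their switchable sets and remain without ties when $r$ is small. The lower bound therefore persists.

If $(j,i)$ is tied at a strategy, it remains tied after it is switched. So it suffices to exclude ties at strategies with $\sigma(j,i)=0$. For such a strategy, changing $r_{j,i}$ shifts $f^1_{j,i}$ by the same amount and leaves $f^0_{j,i}$ unchanged. Thus, given the other components of $r$, exactly one value of $r_{j,i}$ produces a tie. The vectors $r$ that produce any tie form a closed set of measure zero. Choose a small rational $r$ outside this set.

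Now direct the edge between $\sigma$ and $\mathrm{switch}(\sigma,\{x\})$ away from $\sigma$ when $x\in S_\sigma$. By Lemma 2.4(1), there is no directed cycle, so every face has a sink. By Lemma 2.4(2), two sinks of one face would have equal value vectors, which would give a tie. Applied to faces of dimension one, this also shows that every edge is directed. We obtain an acyclic unique sink orientation on which the randomized variant is Random-Jump, and the bound of [HPZ14] applies. □ (Corollary 3.12)
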